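# TWO-SIDED BOUNDS IN DVORETZKY'S STOCHASTIC APPROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dvoretzky's theorem [4] concerns processes $X_{n+1}=T_n+Y_n$ in which the errors $Y_n$ are martingale differences, $E|Y_n|^2\le\sigma_n^2$, and $|T_n|\le f_n(|X_n|)$, where

$$f_n(x)=\max\bigl(\alpha_n,(1+\beta_n)x-\gamma_n\bigr),\qquad \alpha_n,\beta_n,\gamma_n\ge0. \tag{1}$$

It asserts that $X_n\to0$ with probability one (w.p.1) if

$$\alpha_n\to0,\qquad \sum\beta_n<\infty,\qquad \sum\gamma_n=\infty,\qquad \sum\sigma_n^2<\infty . \tag{2}$$

Derman and Sacks [3] extended it to finite-dimensional spaces. Hilbert space versions are due to Venter [14] and to Robbins and Siegmund [13], and a recent variant appears in [6]. Neri, Pischke and Powell [9] supplied explicit rates. For related procedures, bounds uniform in time are given in [11], and moments other than the second are treated in [10]. The closest work is that of Li, Luo and Zhang [7]. For a Markovian procedure with finite variances, they find the best polynomial exponent for the probability of leaving a shrinking tube.

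In this note we determine, within a factor of two, the worst-case probability that $|X_n|$ ever exceeds a prescribed boundary. The state space is a separable Hilbert space, a bound on $|X_1|$ is given, and (1) is replaced by any nonrandom, nonconstant, nondecreasing convex functions. Nothing like (2) is assumed. The probability lies between $S/(1+S)$ and $\min(1,S)$, where $S$ is an explicit series. It equals $\min(1,S)$ when $X_1=0$ and all $f_n(0)=0$ (Theorem 1). For errors with bounded moments of any order $q\ge1$, we find the probability up to factors depending only on $q$ (Theorem 2).

We then obtain a necessary and sufficient condition for a sequence to be an almost sure rate for all such processes (Theorem 3). This contains Theorems 1 and 2 of [3]. For $f_n$ of linear growth we also give the exact condition for mean square convergence of all such processes with $E|X_1|^2<\infty$ (Theorem 4). In the case (1) that condition turns out to be (2).

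Several ideas are borrowed. For linear $f_n$ the upper bound in Theorem 1, including the adjustment of the boundary backward in time, is of the kind found by Hájek and Rényi [5] and by Birnbaum and Marshall [2]. The lower bound adapts the extremal martingale for Marshall's one-sided inequality [8]. The squared distance from a ball is used in [4] and [13]. Our lower bounds concern the worst process allowed by the hypotheses, not each particular process. For random coefficients we obtain only an upper bound, and Markovian errors are not covered.

**2. Preliminary lemmas.** After fixing the notation we prove four lemmas. Lemma 1 records what is needed from convexity, and Lemma 2 is standard. Lemmas 3 and 4 give the upper and lower estimates.

Let $H\ne\{0\}$ be a real separable Hilbert space with norm $|\cdot|$, and let $\mathbf e\in H$ be a unit vector. Fix $q\ge1$, positive numbers $\sigma_n$, and nonconstant nondecreasing convex functions $f_n:[0,\infty)\to[0,\infty)$. Such functions are continuous and unbounded. Call an $H$-valued process *admissible* if $X_n$ and $T_n$ are adapted to some filtration $\{\mathcal F_n\}$ and

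$$X_{n+1}=T_n+Y_n,\qquad |T_n|\le f_n(|X_n|),\qquad E\{Y_n\mid\mathcal F_n\}=0,\qquad E|Y_n|^q\le\sigma_n^q . \tag{3}$$

All the examples constructed below take values on the line through $\mathbf e$ and are admissible for their natural filtrations.

Write $F_{k,n}=f_{n-1}\circ\cdots\circ f_k$, with $F_{k,k}$ the identity. Given $r_1\ge0$, put $r_n=F_{1,n}(r_1)$. A *boundary* is a sequence $\varepsilon_n\in[0,\infty]$ with $L=\sup\{n:\varepsilon_n<\infty\}\ge2$. We allow $L=\infty$. The quantity to be estimated is

$$P^*=\sup P\{|X_n|>\varepsilon_n\text{ for some }n\},$$

the supremum being over admissible processes with $|X_1|\le r_1$.

If some $\varepsilon_n<r_n$, then $P^*=1$. Otherwise define, for $k\le L$, the finite numbers

$$b_k=\max\{x\ge0:F_{k,n}(x)\le\varepsilon_n\text{ for all }n\ge k\},\qquad d_k=b_k-r_k .$$

Then $r_k\le b_k\le\varepsilon_k$, and $f_k(b_k)\le b_{k+1}$ for $k<L$. Moreover,

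$$x>b_k\quad\text{implies}\quad F_{k,n}(x)>\varepsilon_n\text{ for some }n\ge k. \tag{4}$$

If $d_k=0$ for some $k\ge2$, then again $P^*=1$. To see this, take $X_1=r_1\mathbf e$ and $T_n=f_n(|X_n|)\mathbf e$. Use a single centered error $Y_{k-1}$ with values $\delta\mathbf e$ and $-\mathbf e$, and let $\delta\downarrow0$. If $d_1=0<d_2$, then $\varepsilon_1=r_1$, and $\varepsilon_1$ can be raised without changing $P^*$. *In the lemmas and in Theorems 1 and 2 we therefore assume that all $\varepsilon_n\ge r_n$ and all $d_k>0$.*

For $n<L$ and real $w$, put

$$s_n=\frac{\sigma_n}{d_{n+1}},\qquad \varphi_n(w)=\frac{f_n(|r_n+wd_n|)-r_{n+1}}{d_{n+1}},\qquad \kappa_n=1-2\varphi_n(\tfrac12).$$

Call an interval of integers $I=\{k,\dots,l\}$, $l<L$, *short* if $\kappa_{k+1}+\cdots+\kappa_l\le1$. Single points are short. Put $v(I)=\sum_{n\in I}s_n^2$ and

$$S=\sup\sum_j v(I_j)^{q/2}, \tag{5}$$

where the supremum is over finite families of disjoint short intervals. For $q\le2$ the function $t^{q/2}$ is subadditive, so that

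$$S=\sum_{n<L}\Bigl(\frac{\sigma_n}{b_{n+1}-r_{n+1}}\Bigr)^q\qquad(1\le q\le2). \tag{6}$$

These definitions, and the results below, apply equally when time starts at $K$ instead of $1$.

LEMMA 1. *We have $0\le\kappa_n\le1$, and*

(i) *$\varphi_n(w)\le w$ on $[0,1]$, and $\varphi_n(w)\le(1-\kappa_n)w$ on $[0,\frac12]$;*

(ii) *$\varphi_n(w)\ge\min(w,0)$ for all $w$, and $\varphi_n(w)\ge w-\kappa_n$ for $w\le1$.*

PROOF. The function $\varphi_n$ is convex on the line and nonnegative on $[0,\infty)$, with $\varphi_n(0)=0$ and $\varphi_n(1)\le1$. Comparison with chords gives (i) and $0\le\kappa_n\le1$. For $w<0$, convexity gives $0\le\varphi_n(w)+|w|\varphi_n(1)$, so $\varphi_n(w)\ge w$. For $0\le w\le1$,

$$1-\kappa_n=2\varphi_n(\tfrac12)\le\varphi_n(w)+\varphi_n(1-w)\le\varphi_n(w)+1-w .$$

This proves (ii).

We write $\|V\|=(E|V|^q)^{1/q}$. The second inequality of the next lemma is, for real variables, that of Rio [12].

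LEMMA 2. *Let $\|V\|$ and $\|Z\|$ be finite, and let $E\{Z\mid V\}=0$. For $1\le q\le2$,*

$$E|V+Z|^q\le E|V|^q+6E|Z|^q,$$

*and $6$ may be replaced by $1$ when $q=2$. For $q>2$,*

$$\|V+Z\|^2\le\|V\|^2+(q-1)\|Z\|^2 .$$

PROOF. The case $q=2$ is orthogonality. For $q<2$ take expectations in

$$|v+z|^q\le|v|^q+q|v|^{q-2}\langle v,z\rangle+6|z|^q,$$

where the middle term is $0$ if $v=0$. When $|z|\le|v|$ this follows from the concavity of $t^{q/2}$. When $|z|>|v|$ the left side is at most $4|z|^q$ and the middle term is at least $-2|z|^q$.

For $q>2$ we may suppose $\|V\|>0$. The function $h(t)=E|V+tZ|^q$ is convex and $h'(0)=0$, so $h>0$. By Hölder's inequality,

$$h''(t)\le q(q-1)E\{|V+tZ|^{q-2}|Z|^2\}\le q(q-1)h(t)^{1-2/q}\|Z\|^2 .$$

Hence $(h^{2/q})''\le(2/q)h^{2/q-1}h''\le2(q-1)\|Z\|^2$. Two integrations complete the proof.

Put $C_q=6$ for $q<2$, $C_2=1$, and $C_q=(16q)^{q/2}$ for $q>2$.

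LEMMA 3. *Let $\{X_n\}$ be admissible, with $X_1$ arbitrary, and let $U_n=(|X_n|-r_n)^+/d_n$. Then*

$$P\{|X_n|>b_n\text{ for some }n\le L\}\le C_q\,(EU_1^q+S).$$

PROOF. Assume that the right side is finite. Put

$$Z_n=\frac{Y_n}{d_{n+1}},\qquad V_n=\frac{(|T_n|-r_{n+1})^+}{d_{n+1}}\,\frac{T_n}{|T_n|},$$

with $V_n=0$ if $T_n=0$. Since $|T_n-d_{n+1}V_n|\le r_{n+1}$ and $|X_n|\le r_n+U_nd_n$, we have

$$U_{n+1}\le|V_n+Z_n|,\qquad |V_n|\le\varphi_n(U_n). \tag{7}$$

Let $\theta=1$ if $q\le2$, and $\theta=\frac12$ if $q>2$. Let $\tau$ be the first $n\le L$ with $U_n>\theta$, or $\infty$ if there is none. It suffices to bound $P\{\tau\le m\}$ for each finite $m$ with $2\le m\le L$. Let $V_n'=V_n$ on $\{\tau>n\}$ and $V_n'=U_\tau\mathbf e$ on $\{\tau\le n\}$. This variable is $\mathcal F_n$-measurable. By (7) and Lemma 1(i),

$$U_{(n+1)\wedge\tau}\le|V_n'+Z_n1_{\{\tau>n\}}|,\qquad |V_n'|\le U_{n\wedge\tau}. \tag{8}$$

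For $q\le2$, Lemma 2 now gives

$$P\{\tau\le m\}\le EU_{m\wedge\tau}^q\le EU_1^q+C_q\sum_{n<m}s_n^q,$$

which is enough.

Suppose $q>2$, and put $R_n=U_n1_{\{\tau\ge n\}}$. By Lemma 1(i), $|V_n|1_{\{\tau>n\}}\le(1-\kappa_n)R_n$. Thus (7) and Lemma 2 give

$$\|R_{n+1}\|^2\le\exp(-2\kappa_n)\|R_n\|^2+(q-1)s_n^2 .$$

Writing $t_0=0$, $t_n=\kappa_1+\cdots+\kappa_n$ and $s_0=\|U_1\|$, we obtain

$$\|R_k\|^2\le(q-1)\sum_{i=0}^{k-1}\exp\{-2(t_{k-1}-t_i)\}\,s_i^2. \tag{9}$$

The nonempty sets among $I_j=\{1\le n<m:j\le t_n<j+1\}$, $j\ge0$, are disjoint short intervals. Put $v_j=v(I_j)$, and also $I_{-1}=\{0\}$ and $v_{-1}=s_0^2$.

Let $I_j=\{k,\dots,l\}$ with $j\ge0$. Each $i<k$ lies in some $I_h$ with $h<j$. Since $t_{k-1}\ge j-1$ and $t_i\le h+1$, we have $t_{k-1}-t_i\ge(j-h-2)^+$. Multiply (8) by $1_{\{\tau\ge k\}}$, apply Lemma 2 for $n=k,\dots,l$, and use (9). This gives

$$\|U_{(l+1)\wedge\tau}1_{\{\tau\ge k\}}\|^2\le\|R_k\|^2+(q-1)v_j\le q\sum_{h=-1}^{j}c_{j-h}v_h,$$

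where $c_i=\exp\{-2(i-2)^+\}$ and $\sum_{i\ge0}c_i<4$. By the inequalities of Markov and Jensen,

$$P\{k\le\tau\le l+1\}\le2^qq^{q/2}\,4^{q/2-1}\sum_{h=-1}^jc_{j-h}v_h^{q/2}.$$

These events cover $\{\tau\le m\}$. Summation over $j$ yields

$$P\{\tau\le m\}\le(16q)^{q/2}\sum_{h\ge-1}v_h^{q/2}\le C_q(EU_1^q+S).$$

The lemma is proved.

LEMMA 4. *Let $A\ge0$, let $x\ge r_1-Ad_1$ be a real number, and let $0<S'<S$. There are an integer $m$ and an admissible process with $X_1=x\mathbf e$, having finitely many paths and no errors from time $m$ on, such that*

$$P\{|X_n|>\varepsilon_n\text{ for some }n\le m\}\ge\tfrac3{32}\min\bigl(1,(2A+4)^{-q}S'\bigr).$$

PROOF. Put $a=2A+4$. Choose finitely many disjoint short intervals with $\sum v(I_j)^{q/2}\ge S'$. Then choose numbers $p_j$ with

$$0<p_j\le a^{-q}v(I_j)^{q/2},\qquad\sum p_j=\min(1,a^{-q}S').$$

Select at most one of the intervals at random, $I_j$ having probability $p_j$. Let $\xi_n$ be independent symmetric signs, independent of the selection. Put $T_n=f_n(|X_n|)\mathbf e$. Put $Y_n=p_j^{-1/q}\sigma_n\xi_n\mathbf e$ if $n$ belongs to the selected interval $I_j$, and $Y_n=0$ otherwise. Then (3) holds.

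Write $X_n=(r_n+w_nd_n)\mathbf e$, and condition on the selection of $I_j=\{k,\dots,l\}$. We have $w_{n+1}=\varphi_n(w_n)$ for $n<k$, and

$$w_{n+1}=\varphi_n(w_n)+p_j^{-1/q}s_n\xi_n\qquad(n\in I_j).$$

Since $w_1\ge-A$, Lemma 1(ii) gives $\varphi_k(w_k)\ge-A$. Put $M=p_j^{-1/q}\sum_{n\in I_j}s_n\xi_n$. If $w_{k+1},\dots,w_l$ are all at most $1$, the same lemma gives

$$w_{l+1}\ge-A-(\kappa_{k+1}+\cdots+\kappa_l)+M\ge M-A-1.$$

Thus $M>a/2$ forces $w_n>1$ for some $n$. Now $M$ is symmetric, $EM^2\ge a^2$, and $EM^4\le3(EM^2)^2$. The Paley–Zygmund inequality gives

$$P\{M>a/2\}\ge\tfrac12P\{M^2>\tfrac14EM^2\}\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13=\tfrac3{32}.$$

Finally, replace all errors by zero from the first time $n$ at which $w_n>1$. This preserves (3). At that time $|X_n|>b_n$, so by (4) the path goes on to cross the boundary. There are finitely many paths, so a single $m$ serves for all of them.

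**3. Stochastic approximation theorems.** We begin with Dvoretzky's case of second moments.

THEOREM 1. *Let $q=2$. Suppose that $\varepsilon_n\ge r_n$ and $b_n>r_n$ for all $n\le L$, and let*

$$S=\sum_{n<L}\frac{\sigma_n^2}{(b_{n+1}-r_{n+1})^2}.$$

*Then*

$$\frac{S}{1+S}\le P^*\le\min(1,S), \tag{10}$$

*the left side being $1$ if $S=\infty$. If $r_1=0$ and $f_n(0)=0$ for all $n$, then $P^*=\min(1,S)$.*

PROOF. The upper bound is Lemma 3 with $U_1=0$.

For the lower bound fix $\eta>1$ and a finite $m\le L$. We construct a process which follows a nonrandom path $(r_n+w_nd_n)\mathbf e$, with $w_1=0$ and $w_n\le0$, until it jumps to $(r_n+\eta d_n)\mathbf e$. After the jump, and in any case from time $m$ on, we take $T_n=f_n(|X_n|)\mathbf e$ and $Y_n=0$. By (4), every path that jumps crosses the boundary.

Let $\mu_n$ be the probability that no jump has occurred by time $n$, so that $\mu_1=1$. For $n<m$ put $D_n=\eta-\min(\varphi_n(w_n),0)$. By Lemma 1(ii),

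$$\eta\le D_n\le\eta-w_n.$$

Define $\pi_n\in(0,1)$ and $w_{n+1}<0$ by

$$\mu_nD_n^2\frac{\pi_n}{1-\pi_n}=s_n^2,\qquad w_{n+1}=\eta-\frac{D_n}{1-\pi_n}.$$

If the process has not yet jumped, let it jump at time $n+1$ with conditional probability $\pi_n$. The conditional mean of $X_{n+1}$ is then

$$T_n=\bigl(r_{n+1}+(\eta-D_n)d_{n+1}\bigr)\mathbf e=\min\bigl(f_n(|X_n|),r_{n+1}\bigr)\mathbf e .$$

Also $E|Y_n|^2=d_{n+1}^2\mu_nD_n^2\pi_n/(1-\pi_n)=\sigma_n^2$. The process is therefore admissible.

Since $\mu_{n+1}=\mu_n(1-\pi_n)$, we have

$$\mu_{n+1}(\eta-w_{n+1})=\mu_nD_n\le\mu_n(\eta-w_n).$$

By induction $\mu_nD_n\le\eta$, and so

$$\frac1{\mu_{n+1}}-\frac1{\mu_n}=\frac{s_n^2}{(\mu_nD_n)^2}\ge\frac{s_n^2}{\eta^2}.$$

Hence $P^*\ge1-\mu_m\ge1-\bigl(1+\eta^{-2}\sum_{n<m}s_n^2\bigr)^{-1}$. Letting $m$ increase to $L$ and $\eta$ decrease to $1$ proves (10).

For the last assertion, note that $r_n=0$ for all $n$. Choose $0\le p_n\le s_n^2/\eta^2$ with $\sum p_n=\min(1,S/\eta^2)$. Select at most one index, $n$ having probability $p_n$. At the selected index let $Y_n=\pm\eta b_{n+1}\mathbf e$ with a symmetric sign, and let all other errors vanish. With $X_1=0$ and $T_n=f_n(|X_n|)\mathbf e$, the process is admissible. By (4) it crosses the boundary whenever an index is selected. Let $\eta\downarrow1$ to finish the proof.

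*Remark 1.* Neither side of (10) can be replaced by a better function of $S$. For the right side this is part of the theorem. For the left side take $H=\mathbb R$, $f_1(x)=x$, $L=2$, $\varepsilon_1=\infty$ and $\varepsilon_2=r_1+1$, so that $S=\sigma_1^2$. A crossing requires $Y_1\operatorname{sgn}T_1>1$ or $|Y_1|>r_1+1$. The inequalities of Cantelli and Chebyshev give

$$P^*\le\frac S{1+S}+\frac S{(r_1+1)^2},$$

and $r_1$ may be arbitrarily large.

*Remark 2.* In the case (1) everything is explicit. Put $B_n=\prod_{i<n}(1+\beta_i)$ and $\Gamma_n=\sum_{i<n}\gamma_i/B_{i+1}$. Iteration, as in Lemma 1 of [3], gives

$$F_{k,n}(x)=B_n\max\Bigl(\frac{x}{B_k}-\Gamma_n+\Gamma_k,\ \max_{k\le i<n}\Bigl[\frac{\alpha_i}{B_{i+1}}-\Gamma_n+\Gamma_{i+1}\Bigr]\Bigr). \tag{11}$$

The terms not involving $x$ contribute at most $F_{k,n}(r_k)=r_n\le\varepsilon_n$. Hence

$$b_k=B_k\inf_{n\ge k}\Bigl(\frac{\varepsilon_n}{B_n}+\Gamma_n-\Gamma_k\Bigr). \tag{12}$$

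For example, let $\alpha_n=\beta_n=0$ and $X_1=0$. For every $N$ and $\varepsilon>0$, the supremum over admissible processes is exactly

$$\sup P\Bigl\{\sup_{n\ge N}|X_n|>\varepsilon\Bigr\}=\min\Bigl(1,\ \sum_{k\ge1}\frac{\sigma_k^2}{\bigl(\varepsilon+\sum_{k<i<N}\gamma_i\bigr)^2}\Bigr).$$

*Remark 3.* The upper bound for $q=2$ extends to random coefficients. In the proof of Lemma 3 it is enough that $r_{n+1}<b_{n+1}$ be $\mathcal F_n$-measurable, that $f_n(r_n)\le r_{n+1}$, and that $f_n(b_n)\le b_{n+1}$. Convexity then still gives $|V_n|\le U_n$ on $\{U_n\le1\}$.

Suppose that the coefficients in (1) are $\mathcal F_n$-measurable and that $\alpha_n\le\alpha$, a constant. For constants $t,G>0$ take $r_n=\alpha B_n$ and $b_n=B_n(\alpha+t+(G-\Gamma_n)^+)$. We obtain

$$P\{|X_n|>(\alpha+t)B_n\text{ for some }n\text{ with }\Gamma_n\ge G\}\le\frac{E|X_1|^2}{(t+G)^2}+\sum_nE\frac{|Y_n|^2}{(t+(G-\Gamma_{n+1})^+)^2}.$$

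We return to nonrandom $f_n$ and consider moments of any order.

THEOREM 2. *Let $q\ge1$. Suppose that $\varepsilon_n\ge r_n$ and $b_n>r_n$ for all $n\le L$, and let $S$ be given by (5). Then*

$$\tfrac3{32}\min(1,4^{-q}S)\le P^*\le\min(1,C_qS).$$

PROOF. Apply Lemma 3 with $U_1=0$, and Lemma 4 with $x=r_1$, $A=0$ and $S'\uparrow S$.

The next theorem describes all the almost sure rates that (3) guarantees. Take $r_n=F_{1,n}(0)$. Condition (i) below implies that $r_n\le\varepsilon_n$ for large $n$, so that $b_n$ and $d_n$ are defined for large $n$. When $d_n>0$ for all $n\ge K$, let $S_K$ be the quantity (5) formed with intervals in $[K,\infty)$. For $q\le2$ it is the tail of the series (6).

THEOREM 3. *Let $q\ge1$ and $0\le\varepsilon_n<\infty$. Every admissible process, with $X_1$ arbitrary, satisfies*

$$P\{|X_n|\le\varepsilon_n\text{ for all large }n\}=1$$

*if and only if*

(i) *for each $x\ge0$, $F_{1,n}(x)\le\varepsilon_n$ for all large $n$; and*

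(ii) *for some $K$, $d_n>0$ for all $n\ge K$ and $S_K<\infty$.*

*If* (i) *holds and* (ii) *fails, some admissible process with $X_1=0$ has $|X_n|>\varepsilon_n$ infinitely often w.p.1.*

PROOF. Processes without errors show that (i) is necessary, so assume (i). Since $F_{1,K}$ is unbounded and $F_{K,n}$ is nondecreasing, (i) also holds with $F_{K,n}$ in place of $F_{1,n}$.

Suppose that (ii) holds. Then $S_K\to0$. Otherwise we could join arbitrarily many families of intervals, lying successively further out and each contributing a fixed positive amount, and $S_K$ would be infinite.

Fix $K$ so large that $C_qS_K<3/32$, and start time at $K$. For $N>K$ consider the boundary equal to $\infty$ before $N$ and to $\varepsilon_n$ from $N$ on. Denote its associated quantities by $d_n^N$ and $S^N$. Raising a boundary cannot increase $P^*$. Theorem 2, applied to both boundaries, therefore gives

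$$\tfrac3{32}\min(1,4^{-q}S^N)\le C_qS_K.$$

Thus $S^N\le C'S_K$, where $C'$ depends only on $q$. By (i), $d_K^N\to\infty$ as $N\to\infty$.

Let $\{X_n\}$ be admissible and let $M>0$. The process $X_n1_{\{|X_K|\le M\}}$, $n\ge K$, is also admissible. By Lemma 3,

$$P\{|X_K|\le M,\ |X_n|>\varepsilon_n\text{ infinitely often}\}\le C_q\bigl((M/d_K^N)^q+C'S_K\bigr).$$

Let $N$, then $M$, then $K$ tend to infinity. This proves sufficiency.

Suppose now that (ii) fails. We claim that from any sufficiently late time $K$ and any state $x\mathbf e$, there is an admissible continuation with finitely many paths which crosses the boundary within a bounded time with probability at least $3/32$.

If $d_n>0$ for all large $n$, then $S_K=\infty$ for all large $K$. The claim follows from Lemma 4, with $A$ large enough for the given $x$ and $S'=(2A+4)^q$.

If instead $d_n=0$ infinitely often, observe that (i) gives $F_{K,n}(r_K+1)\le b_n$ for all large $n$. Choose such an $n>K$ with $d_n=0$. The nondecreasing convex function $F_{K,n}$ has the value $b_n$ at both $r_K$ and $r_K+1$. It therefore has this value at $0$, and is at least $b_n$ everywhere. Take $T_i=f_i(|X_i|)\mathbf e$ and use the single symmetric error $Y_{n-1}=\pm\sigma_{n-1}\mathbf e$. Then $|X_n|>b_n$ with probability at least $\frac12$, and (4) proves the claim.

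Keep the process at $0$ until a sufficiently late time, and then apply the claim in successive stages. Each stage starts from finitely many histories. By adding steps without errors we can make it end at a nonrandom time, and separate it from the next stage. Condition (3) holds conditionally on the history at the start of each stage, so the whole process is admissible. Each stage produces a crossing with conditional probability at least $3/32$. Hence w.p.1 there are infinitely many crossings, and the theorem is proved.

*Remark 4.* In particular, all admissible processes converge to $0$ w.p.1 if and only if (i) and (ii) hold for every constant boundary $\varepsilon>0$.

Let $q=2$ and assume (1) and (2). Then (11) gives $F_{1,n}(x)\to0$, and (12) gives $\liminf d_n\ge\varepsilon/\sup B_n>0$. So (i) and (ii) hold, and we recover Theorems 1 and 2 of [3].

The conditions (2) are not necessary. If $\alpha_n=0$, $\beta_n=1/n$ and $\gamma_n=1$, then $\Gamma_n\to\infty$, so (i) holds, and $d_n=\varepsilon$ for large $n$. Thus $\sum\sigma_n^2<\infty$ suffices although $\sum\beta_n=\infty$.

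*Remark 5.* As an example of rates, let

$$f_n(x)=(x-n^{-g})^+,\qquad\sigma_n=n^{-\nu},\qquad\varepsilon_n=\varepsilon n^{-\rho},$$

with $0\le g\le1$, $\rho\ge0$ and $\varepsilon>0$. Condition (i) holds. For large $n$ we have $f_n(\varepsilon_n)\le\varepsilon_{n+1}$, so $d_n=\varepsilon_n$, and $\kappa_n$ has exact order $n^{-h}$, where $h=(g-\rho)^+$.

A short interval starting at $k$ therefore has $O(k^h)$ points, and the large integers can be partitioned into short intervals of this order of length. For $q>2$ it follows that $S_K$ is finite exactly when $\sum n^{h(q/2-1)}s_n^q$ is. Together with (6), this shows that $\varepsilon_n$ eventually bounds every admissible process w.p.1 if and only if

$$q(\nu-\rho)>1+(g-\rho)^+\,(q/2-1)^+ .$$

For $\rho=0$, $\nu=g$ and $q\ge2$, this is the step size condition $\sum\gamma_n^{1+q/2}<\infty$ familiar from the differential equation method [1].

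We finish with mean square convergence, which was not obtained in [3].

THEOREM 4. *Let $q=2$, and suppose that $\lambda_n=\lim_{x\to\infty}f_n(x)/x$ is finite for each $n$. Put $\Lambda_{k,n}=\lambda_k\cdots\lambda_{n-1}$, with $\Lambda_{n,n}=1$. Then $E|X_n|^2\to0$ for every admissible process with $E|X_1|^2<\infty$ if and only if*

(a) *$F_{1,n}(x)\to0$ for each $x\ge0$; and*

(b) $\displaystyle\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sum_{k=K}^{n-1}\sigma_k^2\Lambda_{k+1,n}^2=0.$

*In the case (1), conditions* (a) *and* (b) *together are equivalent to (2).*

PROOF. Assume (a) and (b). Fix $K$ so large that the upper limit in (b) is finite. For $n\ge K$ put

$$\tilde r_n=F_{K,n}(|X_K|),\qquad W_n=(|X_n|-\tilde r_n)^+.$$

Since $f_n$ is nondecreasing with Lipschitz constant $\lambda_n$, we have $(|T_n|-\tilde r_{n+1})^+\le\lambda_nW_n$. The projection used for (7), followed by orthogonality, gives $EW_{n+1}^2\le\lambda_n^2EW_n^2+\sigma_n^2$. As $W_K=0$,

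$$EW_n^2\le\sum_{k=K}^{n-1}\sigma_k^2\Lambda_{k+1,n}^2 . \tag{13}$$

The right side is bounded in $n$ and $\sigma_K>0$, so $\Lambda_{K,n}$ is bounded in $n$. By (a) and the unboundedness of $F_{1,K}$, the functions $F_{K,n}$ tend to $0$ pointwise. Also $\tilde r_n\le F_{K,n}(0)+\Lambda_{K,n}|X_K|$ and $E|X_K|^2<\infty$. Dominated convergence gives $E\tilde r_n^2\to0$. Since $|X_n|\le\tilde r_n+W_n$, it follows from (13) and (b) that $E|X_n|^2\to0$.

Conversely, processes without errors show that (a) is necessary. If (b) fails, there is a $\delta>0$ such that for every $K$ the sum in (b) exceeds $\delta$ for some $n>K$. Start from $X_K=0$, and take $T_i=f_i(|X_i|)\mathbf e$ for $K\le i<n$. For large $M$, select at most one $k\in[K,n)$, with probability $\sigma_k^2/M^2$. Let $Y_k=\pm M\mathbf e$ with a symmetric sign, and let the other errors in this range vanish. Then

$$E|X_n|^2\ge\sum_{k=K}^{n-1}\sigma_k^2\,\frac{F_{k+1,n}(M)^2}{M^2}.$$

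Since $F_{k+1,n}(M)/M\to\Lambda_{k+1,n}$, the right side exceeds $\delta$ when $M$ is large enough. Now put $T_n=Y_n=0$ and repeat the construction from $K=n+1$. Beginning with $K=1$, we obtain an admissible process with $\limsup E|X_n|^2\ge\delta$.

In the case (1), $\Lambda_{k+1,n}=B_n/B_{k+1}\ge1$. Hence (b) holds exactly when $\sum\beta_n$ and $\sum\sigma_n^2$ are both finite. When $B_n$ is bounded, (11) shows that (a) holds exactly when $\alpha_n\to0$ and $\sum\gamma_n=\infty$. This completes the proof.

*Remark 6.* The sufficiency of (2) for mean square convergence is classical; see [4] and [14]. Theorem 4 adds its necessity and the criterion for general convex $f_n$ of linear growth.

REFERENCES

[1] M. BENAÏM, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., Vol. 1709, Springer, 1999, pp. 1–68.

[2] Z. W. BIRNBAUM AND A. W. MARSHALL, "Some multivariate Chebyshev inequalities with extensions to continuous parameter processes," *Ann. Math. Stat.*, Vol. 32 (1961), pp. 687–703.

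[3] C. DERMAN AND J. SACKS, "On Dvoretzky's stochastic approximation theorem," *Ann. Math. Stat.*, Vol. 30 (1959), pp. 601–606.

[4] A. DVORETZKY, "On stochastic approximation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1956, pp. 39–55.

[5] J. HÁJEK AND A. RÉNYI, "Generalization of an inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, Vol. 6 (1955), pp. 281–283.

[6] T. JIANG AND L. XIAO, "Second-moment stochastic approximation methods," arXiv:2609.36600 (2026).

[7] J. LI, Y. LUO AND X. ZHANG, "Shrinking-tube concentration for adaptive Markovian stochastic approximation," arXiv:2609.29833 (2026).

[8] A. W. MARSHALL, "A one-sided analog of Kolmogorov's inequality," *Ann. Math. Stat.*, Vol. 31 (1960), pp. 483–487.

[9] M. NERI, N. PISCHKE AND T. POWELL, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922 (2025, revised 2026).

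[10] H. H. NGUYEN, Q. NGUYEN, A. D. NGUYEN AND S. T. MAGULURI, "Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size," arXiv:2602.10580 (2026).

[11] T. PHAM, A. RINALDO AND P. SARKAR, "Time-uniform concentration bounds for iterative algorithms," arXiv:2511.18273 (2025).

[12] E. RIO, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, Vol. 22 (2009), pp. 146–163.

[13] H. ROBBINS AND D. SIEGMUND, "A convergence theorem for non negative almost supermartingales and some applications," *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[14] J. H. VENTER, "On Dvoretzky stochastic approximation theorems," *Ann. Math. Stat.*, Vol. 37 (1966), pp. 1534–1544.
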